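\documentclass[11pt,a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\fM}{\mathfrak{M}}
\newcommand{\KL}{\operatorname{KL}}

\title{Softening without bias: sharp optimistic bounds for regression with the absolute loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Unbounded losses are commonly softened so that they concentrate, at the price of a bias that grows with their range. We show that the absolute loss can be softened with no bias, because the discarded part can be made free of labels. This gives a risk bound for arbitrary classes of real-valued predictors. Let $t_k$ be the largest gap at which the class shatters $k$ points, and let $D_m=t_1+\dots+t_m$. From $m$ examples, a rule with no tuning parameter has excess risk $O(\sqrt{R^*D_m/m}+D_m/m)$, where $R^*$ is the best risk in the class. There is no logarithmic factor, no convexity assumption and no bound on the labels. Hence the rate $\sqrt{R^*/m}+1/m$ is attainable if $\sum_kt_k<\infty$. We prove that it is attainable only if $\sup_kkt_k<\infty$, and that no condition on $(t_k)$ can close the remaining gap. For censored regression, we determine up to a universal constant the minimax leave-one-out regret of every class at every loss level above a critical one.
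\end{abstract}

\section{Introduction}

Generalisation bounds usually charge the range of the loss once for each degree of freedom of the model. This is costly in regression, where the range is large or infinite. \citet{haddouche} address the problem within PAC-Bayes theory. Their \texttt{HYPE} condition gives each predictor $h$ its own range $K(h)$. They soften the loss above a threshold, build priors from part of the sample, and apply their theory to linear regression with the absolute loss. They leave open how best to soften, and they point out that their regression bound grows linearly with the dimension. Behind both points lies a basic question: how much does the range of a regression problem really cost?

The natural form of an answer is an \emph{optimistic} bound, which improves as the best risk $R^*$ decreases. For a class of range $K$ and pseudo-dimension $d$, the classical excess risk is of order
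\begin{equation}\label{eq:classical}
\sqrt{\frac{R^*Kd\log m}{m}}+\frac{Kd\log m}{m}
\end{equation}
\citep{panchenko}. \citet{srebro} obtain scale-sensitive optimistic bounds for smooth losses, and show that their bounds fail for the absolute loss. Sharper results cover special cases: realisable regression \citep{bartlett,adenali,attias}, losses that are convex in a parameter \citep{sakaue}, and binary classification, where removing the logarithm from \eqref{eq:classical} took a long line of work \citep{hlw,hanneke,hlz,mqz}. We know of no sharp counterpart for general real-valued classes.

Our starting point is to soften the loss differently at each example, at the level of the error of a reference predictor $c$:
\begin{equation}\label{eq:split}
|h(x)-y|=|h(x)-c(x)|+\big(|h(x)-y|-|h(x)-c(x)|\big).
\end{equation}
The bracket is at most $|c(x)-y|$ in absolute value, whatever the size of $h$. The first term is unbounded but contains no label, so it can be computed exactly on the inputs at which we must predict. Only the bracket has to be estimated. The resulting predictor then serves as the next reference.

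\paragraph{Contributions.}
(i) We replace $Kd\log m$ in \eqref{eq:classical} by the \emph{shattered range} $D_m$, for every class. It is at most $Kd$, is of order $K\sqrt d$ for Euclidean linear regression, and stays bounded for many classes with $d=\infty$. (ii) We prove lower bounds. They identify a softened Rademacher complexity as the minimax leave-one-out regret of censored regression, and they show how far shattering alone can decide which classes admit optimistic rates. Our predictors need not belong to the class, which is unavoidable in general. We make no claim of computational efficiency.

\paragraph{Outline.}
Section~\ref{sec:notation} fixes notation. Section~\ref{sec:pb} introduces the softening through a PAC-Bayesian bound with no range term. Section~\ref{sec:loo} iterates it and contains the central argument. Section~\ref{sec:risk} derives the risk bounds, which Section~\ref{sec:binary} checks against binary classification. Section~\ref{sec:lower} gives lower bounds and Section~\ref{sec:linear} treats linear regression. Appendix~\ref{app:work} discusses earlier work and the ideas we borrow. Appendix~\ref{app:proofs} holds the deferred proofs.

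\section{Notation}\label{sec:notation}

Examples $z=(x,y)\in\cX\times\R$ are drawn independently from a distribution $\mu$, unless stated otherwise. The loss of $f:\cX\to\R$ is $\ell(f,z)=|f(x)-y|$, its risk is $R(f)=\E_\mu\ell(f,z)$, and $R_m(f)$ is its average loss on the first $m$ examples. The class $\cH$ consists of measurable functions. To avoid measurability issues, we assume that each of them is a pointwise limit of a sequence from a countable subclass $\cH_0$, with a fixed enumeration. We assume that $R^*=\inf_{h\in\cH}R(h)$ is finite. The minimax excess risk at level $\rho\ge0$ is
\[
\fM_m(\rho)=\inf_{\hat f}\ \sup_{\mu:\,R^*\le\rho}\ \big(\E R(\hat f)-R^*\big),
\]
where $\hat f$ ranges over rules mapping $m$ examples to a function. The $\sigma_i$ are independent uniform signs. The symbols $\lesssim$ and $\asymp$ hide universal constants.

\begin{definition}[Shattered range]
Points $x_1,\dots,x_k$ are \emph{$t$-shattered}, for $t>0$, if there are levels $s_1,\dots,s_k$ such that, for each $\eta\in\{\pm1\}^k$, some $h_\eta\in\cH$ satisfies $h_\eta(x_i)\ge s_i+t$ when $\eta_i=1$ and $h_\eta(x_i)\le s_i$ when $\eta_i=-1$. The fat-shattering dimension $v(t)$ is the supremum of such $k$. With $\sup\emptyset=0$, put $t_k=\sup\{t:v(t)\ge k\}$ and $v_m=\min(v,m)$. The \emph{shattered range} is
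\[
D_m=\sum_{k=1}^mt_k=\int_0^\infty v_m(t)\,dt.
\]
\end{definition}

The first term $t_1=\sup_{x,h,h'}|h(x)-h'(x)|$ is the range of the class. The sequence $(t_k)$ is non-increasing and vanishes beyond the pseudo-dimension. We use the following result, which combines Dudley's entropy bound with Theorem~1.2 of the cited paper.

\begin{theorem}[\citealp{rv}]\label{th:rv}
Let $U\subset\R^n$ be bounded, and let $v_U$ be its fat-shattering dimension as a class of functions on $\{1,\dots,n\}$. Then
\[
\E\sup_{u\in U}\sum_{i=1}^n\sigma_iu_i\lesssim\sqrt n\int_0^\infty\sqrt{v_U(t)}\,dt.
\]
\end{theorem}

\section{A PAC-Bayesian bound via softening at a reference}\label{sec:pb}

For a closed interval $I$, let $|I|$ be its length and $\psi_I(u)$ the point of $I$ nearest to $u$.

\begin{definition}[Softened loss]
Given a reference $c:\cX\to\R$, put $g_c(h,z)=|h(x)-y|-|h(x)-c(x)|$. For examples $z_1,\dots,z_n$ and inputs $x_1',\dots,x_n'$, put
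\[
\hat R_c(h)=\frac1n\sum_{i=1}^n|h(x_i')-c(x_i')|+\frac1n\sum_{i=1}^ng_c(h,z_i).
\]
\end{definition}

If $I$ is the interval with endpoints $y$ and $c(x)$, then
\begin{equation}\label{eq:clip}
g_c(h,z)=2\operatorname{sign}(c(x)-y)\Big(\psi_I(h(x))-\frac{y+c(x)}2\Big).
\end{equation}
Write $R'(h)=\frac1n\sum_i\ell(h,z_i')$ for the loss on the test examples $z_i'=(x_i',y_i')$. By \eqref{eq:split},
\begin{equation}\label{eq:gap}
R'(h)-\hat R_c(h)=\frac1n\sum_{i=1}^n\big(g_c(h,z_i')-g_c(h,z_i)\big).
\end{equation}
The unbounded part has cancelled. In the next statement $\cH$ carries a $\sigma$-algebra for which $h(x)$ is jointly measurable.

\begin{theorem}\label{th:pb}
Fix a reference $c$, a prior $P$ on $\cH$, $\alpha\in\R$ and $\delta\in(0,1)$. Let $V=\frac1n\sum_i(\ell(c,z_i)+\ell(c,z_i'))^2$. With probability at least $1-\delta$, for all $Q\ll P$,
\[
\E_{h\sim Q}R'(h)\le\E_{h\sim Q}\hat R_c(h)+\frac{\KL(Q\|P)+\log(1/\delta)}{n^\alpha}+\frac{V}{2n^{1-\alpha}}.
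\]
Moreover, let $\hat f(x)$ be the mean of $h(x)$ under $d\hat Q\propto e^{-n^\alpha\hat R_c}dP$, computed with $x_n'=x$. This rule uses $2n-1$ examples and satisfies
\[
\E R(\hat f)\le\inf_Q\Big\{\E_{h\sim Q}R(h)+\frac{\KL(Q\|P)}{n^\alpha}\Big\}+\frac{2\,\E_\mu\ell(c,z)^2}{n^{1-\alpha}}.
\]
\end{theorem}

\begin{proof}
Let $\lambda=n^\alpha$ and $Z=\E_{h\sim P}e^{\lambda(R'(h)-\hat R_c(h))}$. Given the unordered pairs $\{z_i,z_i'\}$, the summands in \eqref{eq:gap} are independent, symmetric and bounded by $\ell(c,z_i)+\ell(c,z_i')$. The conditional mean of $Z$ is therefore at most $e^{\lambda^2V/(2n)}$. The change of measure inequality gives $\lambda\E_Q(R'-\hat R_c)\le\KL(Q\|P)+\log Z$, and Markov's inequality proves the first claim.

For the second, Jensen's inequality gives $\E\log Z\le2\lambda^2\E_\mu\ell(c,z)^2/n$. The measure $\hat Q$ minimises $\E_Q\hat R_c+\KL(Q\|P)/\lambda$, and $\E\hat R_c(h)=R(h)$. So $\E\,\E_{\hat Q}R'$ obeys the stated bound. Since $\hat Q$ is symmetric in the $x_i'$, this quantity equals $\E\,\E_{\hat Q}\ell(h,z_n')$, which is at least $\E R(\hat f)$ by convexity.
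\end{proof}

\begin{remark}
The prior is arbitrary, and neither the predictors nor the inputs are bounded. The first bound concerns a test batch whose inputs are known. Both bounds improve with the quality of $c$, which suggests iterating.
\end{remark}

\section{Leave-one-out bounds via iterated softening}\label{sec:loo}

\begin{definition}[Softened Rademacher complexity]
For $T\ge0$, let
\[
W_m(T)=\sup\ \E\sup_{h\in\cH}\sum_{i=1}^m\sigma_i\psi_{I_i}(h(x_i)),
\]
where the outer supremum is over $x_1,\dots,x_m\in\cX$ and closed intervals with $\sum_i|I_i|\le T$.
\end{definition}

This quantity is non-decreasing in $T$, and in $m$ because intervals may be single points. It is also subadditive in $T$: cut each interval in the same proportion and use $\psi_{[a,b]}=\psi_{[a,s]}+\psi_{[s,b]}-s$. Consequently
\begin{equation}\label{eq:subadd}
W_m(T)\le(1+T/T_0)\,W_m(T_0)\qquad\text{for all }T\ge0,\ T_0>0.
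\end{equation}
We state our bounds for any $\epsilon\in[0,1/16]$ and $A<\infty$ such that
\begin{equation}\label{eq:cond}
W_m(T)\le\epsilon T+A\qquad\text{for all }T\ge0.
\end{equation}
One interval $I$ with endpoints $h(x)$ and $h'(x)$ gives $|I|/2\le\epsilon|I|+A$. Thus \eqref{eq:cond} forces $t_1\le16A/7$. When $t_1=0$ the class is a single function, which we output. So we define the rule for $0<t_1<\infty$.

\paragraph{The rule.}
Let $m_k=2^{k+1}-k-2$. The rule $f^{(k)}$ takes $m_k$ ordered examples. Let $f^{(0)}$ be the first element of $\cH_0$. Put $n=2^k$, so that $m_{k+1}=m_k+2n-1$. The rule $f^{(k+1)}$ predicts at $x$ as follows.
\begin{enumerate}
\item Let $c$ be the output of $f^{(k)}$ on the first $m_k$ examples.
\item Call the next $n$ examples $z_1,\dots,z_n$ and the last $n-1$ inputs $x_1',\dots,x_{n-1}'$. Set $x_n'=x$.
\item Take the first $\hat h\in\cH_0$ with $\hat R_c(\hat h)\le\inf_\cH\hat R_c+t_1/(4n)$, and predict $\hat h(x)$.
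\end{enumerate}
For a sample $\cS$, take the largest $k$ with $m_k\le|\cS|$. Let $f_\cS$ be the average, over all orderings of $\cS$, of the output of $f^{(k)}$ on the first $m_k$ examples. The rule uses neither $\epsilon$ nor $A$. We write $\cS^{(i)}$ for $\cS$ without its $i$th example.

\begin{theorem}\label{th:loo}
Under \eqref{eq:cond}, every deterministic sample $\cS=(z_1,\dots,z_m)$ satisfies
\[
\sum_{i=1}^m\ell(f_{\cS^{(i)}},z_i)\le(1+6\epsilon)\inf_{h\in\cH}\sum_{i=1}^m\ell(h,z_i)+80A.
\]
In particular, $\fM_m(\rho)\le6\epsilon\rho+80A/m$.
\end{theorem}

\begin{proof}
Fix $h\in\cH$ and let $a$ be its average loss on $\cS$. Put $\cS$ in a uniformly random order. When $m_k<m$, let $e_k$ be the expected loss of $f^{(k)}$, trained on the first $m_k$ positions, at any one later position.

Suppose that $m_{k+1}<m$. Use the notation of the rule, with $z_n'$ the example in position $m_{k+1}+1$. Given the first $m_k$ positions, $c$ is fixed and the next $2n$ examples are exchangeable. Since $\hat h$ is symmetric in the $x_i'$, we have $e_{k+1}=\E R'(\hat h)$. The choice of $\hat h$ and the equality $\E\hat R_c(h)=a$ give
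\[
e_{k+1}\le a+\frac{t_1}{4n}+\E\sup_\cH\,(R'-\hat R_c).
\]
Swapping $z_i$ with $z_i'$ preserves the joint law. By \eqref{eq:gap}, then \eqref{eq:clip}, then \eqref{eq:cond},
\begin{align*}
\E\sup_\cH\,(R'-\hat R_c)
&\le\frac2n\,\E\sup_{h'\in\cH}\sum_{i=1}^n\sigma_ig_c(h',z_i)\\
&\le\frac4n\,\E\,W_n\Big(\sum_{i=1}^n\ell(c,z_i)\Big)\le4\epsilon e_k+\frac{4A}n.
\end{align*}
In the middle step, the signs in \eqref{eq:clip} are absorbed into the $\sigma_i$, and the midpoints contribute zero mean. As $t_1/4\le A$, we obtain
\[
e_{k+1}-a\le4\epsilon a+4\epsilon(e_k-a)+5A2^{-k}.
\]
We claim that $e_k-a\le6\epsilon a+20A2^{-k}$. This holds for $k=0$ because $e_0\le a+t_1$. If it holds for $k$, then $4\epsilon\le1/4$ gives $e_{k+1}-a\le5.5\epsilon a+10A2^{-k}$, as required.

The largest $k$ with $m_k\le m-1$ satisfies $2^{k+2}>m$. For this $k$, convexity of the loss bounds the leave-one-out sum by $me_k\le(1+6\epsilon)ma+80A$. The last claim follows by taking expectations over an i.i.d.\ sample.
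\end{proof}

The complexity $W_m$ is also a lower bound, once predictions may be censored. Let $\bar\cH$ be the class of functions $(x,I)\mapsto\psi_I(h(x))$, $h\in\cH$. Its loss is that of censored least absolute deviations \citep{powell}, and $I=\R$ recovers the original problem. Define its minimax leave-one-out regret
\[
\mathcal V_m(T)=\inf_f\sup_\cS\Big\{\sum_{i=1}^m\ell(f_{\cS^{(i)}},z_i)-\inf_{h\in\bar\cH}\sum_{i=1}^m\ell(h,z_i)\Big\},
\]
over all rules $f$ and all samples for which the inner infimum is at most $T$.

\begin{theorem}\label{th:exact}
For every $\cH$, $m$ and $T>0$, we have $\mathcal V_m(T)\ge W_m(T)$. If $W_m(T)\le T/16$, then
\[
W_m(T)\le\mathcal V_m(T)\le86\,W_m(T).
\]
\end{theorem}

\begin{proof}
The map $\psi_J\circ\psi_I$ is the projection onto a subinterval of $J$. So $\bar\cH$ and $\cH$ have the same $W_m$. The upper bound follows from Theorem~\ref{th:loo} and \eqref{eq:subadd}, with $A=W_m(T)$ and $\epsilon=A/T$.

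For the lower bound, fix inputs $(x_i,I_i)$ with $\sum_i|I_i|\le T$. Let $s_i$ be the midpoint of $I_i$ and draw $y_i=s_i+\sigma_i|I_i|/2$. The loss of $h$ on the $i$th example is $|I_i|/2-\sigma_i(\psi_{I_i}(h(x_i))-s_i)\le|I_i|$, so every such sample is allowed. A prediction that does not use $y_i$ has expected loss at least $|I_i|/2$. The expected regret is thus at least $\E\sup_h\sum_i\sigma_i\psi_{I_i}(h(x_i))$.
\end{proof}

The condition $W_m(T)\le T/16$ excludes only loss levels at which every rule has regret at least $T/16$.

\section{Risk bounds with the shattered range}\label{sec:risk}

We now express $W_m$ through shattering. Put
\[
\Phi_m(\rho)=\frac1{\sqrt m}\int_0^\rho\sqrt{v_m(t)}\,dt+\Big(\frac\rho m\int_\rho^\infty v_m(t)\,dt\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $\Phi_m(\rho)\le\sqrt{2\rho D_m/m}$.

\begin{lemma}\label{l:fat}
There is a universal constant $\kappa$ such that $W_m(m\rho)\le\kappa m\Phi_m(\rho)$ for all $\rho>0$.
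\end{lemma}

\begin{proof}
Fix inputs and intervals with $\sum_i|I_i|\le m\rho$. Let group $0$ contain the indices with $|I_i|\le\rho$, and group $j\ge1$ those with $2^{j-1}\rho<|I_i|\le2^j\rho$. The group sizes satisfy $\sum_j2^jn_j\le3m$.

Suppose that the vectors $(\psi_{I_i}(h(x_i)))_i$ $t$-shatter a set of indices with levels $s_i$. Then $[s_i,s_i+t]\subset I_i$, so $\cH$ $t$-shatters the corresponding points with the same levels. On group $j$, the softened class therefore has dimension at most $v_m(t)$, and dimension $0$ if $t>2^j\rho$. Let $F(s)=\int_0^s\sqrt{v_m}$. Theorem~\ref{th:rv}, applied to each group, gives
\[
\E\sup_h\sum_i\sigma_i\psi_{I_i}(h(x_i))\lesssim\sum_{j\ge0}\sqrt{n_j}\,F(2^j\rho)\le\sqrt{3m}\,\Big(\sum_{j\ge0}2^{-j}F(2^j\rho)^2\Big)^{1/2}.
\]
Let $a_l$ be the integral of $v_m$ over $[2^{l-1}\rho,2^l\rho]$. Cauchy--Schwarz on each of these intervals gives
\[
2^{-j/2}F(2^j\rho)\le2^{-j/2}F(\rho)+\sum_{l=1}^j2^{-(j-l)/2}\sqrt{\rho a_l}.
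\]
By Young's convolution inequality, the $\ell_2$ norm in $j$ of the right-hand side is at most $\sqrt2F(\rho)+4(\rho\sum_{l\ge1}a_l)^{1/2}$.
\end{proof}

For a bound in probability, first project each label $y_i$ onto $[\inf_hh(x_i),\sup_hh(x_i)]$. Let $f_j$ be the output of $f_\cS$ on the first $j$ projected examples. Let $\hat f$ be the average of $f_j$ over $\lfloor m/2\rfloor\le j<m$.

\begin{theorem}\label{th:main}
Let $\cH$ be any class with $t_1<\infty$, let $\delta\in(0,1)$ and put $L=\log(3/\delta)$. For every $\mu$, with probability at least $1-\delta$,
\begin{align*}
R(\hat f)-R^*&\lesssim\Phi_m(R^*)+\frac{D_m}m+\sqrt{\frac{R^*t_1L}m}+\frac{t_1L}m\\
&\lesssim\sqrt{\frac{R^*(D_m+t_1L)}m}+\frac{D_m+t_1L}m.
\end{align*}
The rule depends on neither $R^*$ nor $\delta$. Moreover, $\fM_m(\rho)\lesssim\Phi_m(\rho)+D_m/m$ for all $\rho\ge0$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For a class of infinite range, the guarantee can be made to depend on the comparator. Let the data lie in a set $\mathcal Z$ that projects onto $\cX$. The \texttt{HYPE} condition states that $\sup_{z\in\mathcal Z}\ell(h,z)\le K(h)<\infty$ for all $h$.

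\begin{corollary}\label{c:hype}
Assume \texttt{HYPE} with $K\ge K_0>0$, and that the classes $\{h:K(h)\le u\}$ have countable dense subclasses as in Section~\ref{sec:notation}. Let $D_m(u)$ be their shattered ranges. For $m\ge2$ and $\delta\in(0,1)$, there is a rule $\tilde f$ such that, with probability at least $1-\delta$, for all $h\in\cH$,
\[
R(\tilde f)-R(h)\lesssim\sqrt{\frac{R(h)\Lambda(h)}m}+\frac{\Lambda(h)}m,
\]
where $\Lambda(h)=D_m(2K(h))+K(h)\log\big(3\delta^{-1}\log_2(2K(h)/K_0)\big)$.
\end{corollary}

The proof, by validation, is in Appendix~\ref{app:hype}.

\section{A consistency check: binary classification}\label{sec:binary}

Let labels and predictors take values in $\{0,1\}$, and let $d\ge1$ be the VC dimension. Then $t_k=1$ for $k\le d$, and $D_m\le d$. The classifier that outputs $1$ with probability $\hat f(x)$ has error probability $R(\hat f)$. Theorem~\ref{th:main} bounds its excess error by a constant times
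\[
\sqrt{\frac{R^*(d+\log(3/\delta))}m}+\frac{d+\log(3/\delta)}m.
\]
This is the optimal agnostic PAC rate, for which we claim no priority \citep[see][]{hlz,mqz}. The present proof needs only the classical $\sqrt{dn}$ bound on Rademacher sums.

\begin{remark}
\citet{hlz} show that rules with outputs in $\cH$ can lose a factor $\sqrt{\log(1/R^*)}$. Theorem~\ref{th:main} therefore cannot hold for empirical risk minimisation. Our rule leaves $\cH$ because $\hat h$ depends on the point at which it is evaluated.
\end{remark}

\section{Lower bounds and minimax rates}\label{sec:lower}

Let $\Gamma(\cH)\in[0,\infty]$ be the least $\Gamma$ such that
\[
\fM_m(\rho)\le\sqrt{\rho\Gamma/m}+\Gamma/m\qquad\text{for all }m\ge1,\ \rho\ge0.
\]
It is the best quantity that can replace $Kd\log m$ in \eqref{eq:classical} uniformly in $m$.

\begin{theorem}\label{th:sandwich}
Every class satisfies
\[
\sup_{k\ge1}kt_k\ \lesssim\ \Gamma(\cH)\ \lesssim\ \sum_{k\ge1}t_k.
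\]
For every non-increasing sequence $(t_k)$ of non-negative reals, some class with this sequence has $\Gamma\asymp\sum_kt_k$. The non-decreasing functions $[0,1]\to[0,1]$ have $t_k=1/k$ and $\Gamma\asymp1$.
\end{theorem}

The proof is in Appendix~\ref{app:sandwich}. For pseudo-dimension $d$, the two sides differ by a factor of at most $1+\log d$. Two classes with $t_k=1/k$ can have $\Gamma\asymp1$ and $\Gamma=\infty$, so the fat-shattering dimension cannot decide this borderline case.

Convex classes admit a lower bound at each $m$ and $\rho$.

\begin{proposition}\label{p:cube}
Let $1\le k\le m$. Suppose that the restriction of $\cH$ to points $x_0,\dots,x_k$ contains $\{s_0\}\times\prod_{i=1}^k\{s_i,s_i+g_i\}$, with $g_i\ge0$. Then $\fM_m(0)\ge\sum_ig_i/(8m)$. If all the $g_i$ equal $g>0$, then also
\[
\fM_m(\rho)\ge\frac1{16}\sqrt{\frac{kg\min(g,\rho)}m}.
\]
For a convex class, the hypothesis holds with $g_i=g$ whenever $0<g<t_{k+1}$.
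\end{proposition}

The proof is in Appendix~\ref{app:cube}.

\begin{corollary}\label{c:rates}
Let $\cH$ be convex, with $t_k$ of order $k^{-\beta}$. Up to constants that depend on neither $m$ nor $\rho\in[0,1]$, the risk $\fM_m(\rho)$ equals
\[
\begin{cases}
\sqrt{\rho/m}+1/m&\text{if }\beta>1,\\
\rho^{1-1/(2\beta)}/\sqrt m+m^{-\beta}&\text{if }1/2<\beta<1,\\
m^{-\beta}&\text{if }0<\beta<1/2.
\end{cases}
\]
\end{corollary}

\begin{proof}
The upper bounds follow from Theorem~\ref{th:main} by integrating $v_m(t)=O(\min(m,t^{-1/\beta}))$ over $(0,t_1]$. For the lower bounds, apply Proposition~\ref{p:cube} with $g=t_{k+1}/2$. The choice $k=1$ gives the first line, and $k=m$ gives $m^{-\beta}$. In the second line, the first term matters only if $\rho\ge m^{-\beta}$, and then $k=\lfloor\rho^{-1/\beta}\rfloor$ gives it.
\end{proof}

\section{Back to linear regression}\label{sec:linear}

Consider the predictors $x\mapsto\langle h,x\rangle$ on $\R^N$. Any $N+1$ inputs are linearly dependent, so $t_k=0$ for $k>N$. Theorem~\ref{th:sandwich} thus determines $\Gamma$ within a factor $O(1+\log N)$ for arbitrary sets of predictors and inputs. In the two usual geometries there is no gap.

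\begin{theorem}\label{th:linear}
(i) If $\|h\|_2\le r$ and $\|x\|_2\le B$, then for all $N$, $m$ and $\rho$,
\[
\fM_m(\rho)\asymp\min\bigg\{\frac{Br}{\sqrt m},\ \sqrt{\frac{\rho Br\sqrt N}m}+\frac{Br\sqrt N}m\bigg\}.
\]
(ii) If $\|h\|_1\le r$ and $\|x\|_\infty\le B$, then $\Gamma(\cH)\asymp Br\sqrt N$.
\end{theorem}

\begin{proof}
Let $x_1,\dots,x_k$ be $t$-shattered, and let $\|\cdot\|$ be the norm used for the inputs. For every sign vector $\eta$,
\[
kt\le\Big\langle h_\eta-h_{-\eta},\sum_i\eta_ix_i\Big\rangle\le2r\Big\|\sum_i\eta_ix_i\Big\|.
\]
In case (i), random signs give $t_k\le2Br/\sqrt k$, so $D_m\le4Br\sqrt N$ and Theorem~\ref{th:main} applies. The contraction inequality also gives $W_m(T)\le Br\sqrt m$, so Theorem~\ref{th:loo} applies with $\epsilon=0$. For the lower bound, use Proposition~\ref{p:cube} with $x_0=0$, $k=\min(N,m)$ orthogonal inputs of norm $B$, and $g=2Br/\sqrt k$.

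In case (ii), we use the theorem of \citet{spencer}: any $k\le N$ vectors in $[-1,1]^N$ admit signs with $\|\sum_i\eta_ix_i\|_\infty\lesssim\sqrt{k\log(2N/k)}$. Hence
\[
\sum_kt_k\lesssim Br\sum_{k\le N}\sqrt{\frac{\log(2N/k)}k}\lesssim Br\sqrt N.
\]
Conversely, take a Hadamard matrix $H$ of order $k\in(N/2,N]$, and use the rows of $BH$, padded with zeros, as inputs. The vector $h_\eta=rk^{-3/2}H^\top\eta$ has $\|h_\eta\|_1\le\sqrt k\|h_\eta\|_2=r$ and predicts $Br\eta/\sqrt k$. So $kt_k\ge2Br\sqrt k$, and Theorem~\ref{th:sandwich} concludes.
\end{proof}

\begin{remark}
The regression problem of \citet{haddouche} has $\cH=\R^N$, $\|x\|_2\le B$, $|y|\le C$ and $K(h)=B\|h\|_2+C$. Corollary~\ref{c:hype} applies with $D_m(2K(h))\le8K(h)\sqrt N$, and part (i) shows that $\sqrt N$ is the right order. Part (i) falls within the scope of small-loss online convex optimisation \citep{sakaue}, so we offer it as an illustration. The computation itself needs no linearity. If a class of pseudo-dimension $d$ has $\E\sup_h\sum_{i\le k}\sigma_ih(x_i)\le M\sqrt k$ for all $k$ and all inputs, then $t_k\le2M/\sqrt k$ and $D_m\le4M\sqrt d$.
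\end{remark}

\section{Conclusion}

For the absolute loss, the $k$th degree of freedom of a class costs at most the gap $t_k$ at which it can be used. The full range enters only through the first degree of freedom and the confidence term. We have not obtained a formula for $\Gamma(\cH)$ in the borderline cases, nor an extension to losses that lack a triangle inequality. Both seem worth pursuing.

\appendix

\section{Earlier work}\label{app:work}

\subsection{Haddouche et al., 2020}
Their basic bound contains the prior moment $\E_P\exp(K(h)^2/(2m^{1-2\alpha}))$. Softening at a threshold $s$ reduces it, but adds the bias $\E_Q[K(h)\mathbf 1\{K(h)\ge s\}]$. Theorem~\ref{th:pb} has neither term. In exchange, it uses the triangle inequality and a posterior that depends on the test input, whereas their results hold for general losses.

\subsection{Scale-sensitive bounds}
For $[0,1]$-valued classes and $R^*=0$, \citet{adenali}, refining \citet{bartlett}, obtain a risk of order $\gamma+(\mathrm{fat}^V(\gamma)+\log(1/\delta))/m$. Here $\mathrm{fat}^V$ requires a common level $s_i$ and may be smaller than $v$. When both are of order $\gamma^{-1/\beta}$ with $\beta\ne1$, their bound is $m^{-\beta/(1+\beta)}$ and ours is $m^{-\min(\beta,1)}$. \citet{attias} characterise realisable learnability by a one-inclusion dimension. \citet{alon} study sharp scale-sensitive uniform convergence, which by Section~\ref{sec:binary} cannot give Theorem~\ref{th:main} through empirical risk minimisation.

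\subsection{Borrowed ideas}
For binary labels and $c=0$, the split \eqref{eq:split} underlies learning from positive and unlabelled data \citep{pu}. Distances between predictors on unlabelled inputs were used for model selection by \citet{schuurmans}. Transductive PAC-Bayesian bounds are developed by \citet{catoni}, and \citet{qian} exploit known inputs for unbounded losses. The leave-one-out reduction is that of \citet{hlw}. Analysing a predictor on the errors of an earlier one, with a recursion on the sample size, follows \citet{simon} and \citet{hanneke}. Appendix~\ref{app:main} adapts the forward and backward martingale argument of \citet{adenali}; see \citet{dughmi} for an agnostic version. The lower bounds use Assouad's method and the entropy method of \citet{yang}. What we add is the iteration of \eqref{eq:split}, the complexity $W_m$, and their consequences.

\section{Deferred proofs}\label{app:proofs}

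\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

We use a standard inequality.

\begin{lemma}\label{l:mart}
Let $\xi_1,\dots,\xi_n\in[0,b]$ be adapted, and let $\bar\xi_i$ be the mean of $\xi_i$ given the past. For $\theta\in(0,1]$ and $L>0$, each of the following holds with probability at least $1-e^{-L}$:
\[
\sum_i\xi_i\le(1+\theta)\sum_i\bar\xi_i+\frac{bL}\theta,\qquad
\sum_i\bar\xi_i\le(1+\theta)\Big(\sum_i\xi_i+\frac{bL}\theta\Big).
\]
\end{lemma}

\begin{proof}
For $u\in[0,1]$ and $s\in\R$, we have $e^{su}\le1+(e^s-1)u$. So $\exp\big(\sum_i(s\xi_i-(e^s-1)\bar\xi_i)/b\big)$ has mean at most $1$. Apply Markov's inequality with $s=\pm\theta$, using $e^\theta-1\le\theta+\theta^2$ and $1-e^{-\theta}\ge\theta/(1+\theta)$.
\end{proof}

Assume $t_1>0$. We first show that, under \eqref{eq:cond} with $\epsilon>0$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
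R(\hat f)-R^*\le11\epsilon R^*+\frac{182A+8t_1L/\epsilon}m.
\end{equation}
All predictions at $x$ lie in $J=[\inf_hh(x),\sup_hh(x)]$. For $u\in J$, we have $|u-y|=|u-\psi_J(y)|+|\psi_J(y)-y|$. Projecting the labels therefore preserves excess risks and does not increase $R^*$. So we may assume that all losses lie in $[0,t_1]$.

Fix $h\in\cH$ and put $q=t_1L/\epsilon$. Sums over $j$ run over the $n=\lceil m/2\rceil$ integers in $(\lfloor m/2\rfloor,m]$, and $\sum_j1/j\le1$. Let $\xi_j=\ell(f_{j-1},z_j)$. We apply Lemma~\ref{l:mart} three times with $\theta=\epsilon$.

First, the natural filtration and convexity give
\[
nR(\hat f)\le\sum_jR(f_{j-1})\le(1+\epsilon)\Big(\sum_j\xi_j+q\Big).
\]
Second, let $\mathcal G_j$ consist of the events invariant under permutations of the first $j$ examples. These $\sigma$-algebras increase as $j$ decreases. As $f_\cS$ is symmetric, $\xi_j$ is $\mathcal G_{j-1}$-measurable, and $\E[\xi_j\mid\mathcal G_j]$ is the average leave-one-out loss on the first $j$ examples. By Theorem~\ref{th:loo}, this is at most $(1+6\epsilon)R_j(h)+80A/j$. The lemma, run backwards, gives
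\[
\sum_j\xi_j\le(1+\epsilon)\Big((1+6\epsilon)\sum_jR_j(h)+80A\Big)+q.
\]
Third, $\sum_jR_j(h)=\sum_{i\le m}w_i\ell(h,z_i)$ for deterministic weights $w_i\in[0,1]$ with sum $n$. Hence
\[
\sum_jR_j(h)\le(1+\epsilon)nR(h)+q.
\]
With probability at least $1-\delta$ all three hold. Since $\epsilon\le1/16$, they imply $nR(\hat f)\le(1+11\epsilon)nR(h)+91A+4q$. Let $R(h)$ decrease to $R^*$. The events defined by this last inequality decrease, which proves \eqref{eq:hp}.

Now put $\rho_0=\max(R^*,512\kappa^2D_m/m)$, $A=W_m(m\rho_0)$ and $\epsilon_0=A/(m\rho_0)$. Lemma~\ref{l:fat} and the bound $\Phi_m(\rho)\le\sqrt{2\rho D_m/m}$ give
\[
\epsilon_0\le\frac1{16},\qquad\epsilon_0R^*\le\frac Am\lesssim\Phi_m(R^*)+\frac{D_m}m.
\]
By \eqref{eq:subadd}, condition \eqref{eq:cond} holds for every $\epsilon\in[\epsilon_0,1/16]$. The first claim follows from \eqref{eq:hp} with $\epsilon=\max\{\epsilon_0,\min(1/16,\sqrt{t_1L/(mR^*)})\}$. For $\fM_m(\rho)$, replace $R^*$ by $\rho$ in $\rho_0$ and apply Theorem~\ref{th:loo} with $\epsilon=\epsilon_0$. \qed

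\subsection{Proof of Corollary~\ref{c:hype}}\label{app:hype}

Let $n=\lfloor m/2\rfloor$. For $j\ge1$, put $K_j=2^jK_0$, $\delta_j=\delta/(6j^2)$ and $b_j=K_j\log(1/\delta_j)/n$. For each non-empty class $\{K\le K_j\}$, train $\hat f_j$ on the first $n$ examples. This class has range at most $2K_j$, and $\hat f_j$ has loss at most $K_j$. By Theorem~\ref{th:main}, with probability at least $1-\delta_j$, all $h$ in the class satisfy
\[
\sqrt{R(\hat f_j)}-\sqrt{R(h)}\lesssim\sqrt{D_m(K_j)/n+b_j}.
\]
Let $E_j$ be the average loss of $\hat f_j$ on the next $n$ examples. Condition on the first $n$ examples, and apply Lemma~\ref{l:mart} with $\theta=\min(1,(b_j/R(\hat f_j))^{1/2})$. It gives $|E_j^{1/2}-R(\hat f_j)^{1/2}|\le2\sqrt{b_j}$ with probability at least $1-2\delta_j$. The total failure probability is at most $3\sum_j\delta_j<\delta$.

Let $\tilde f$ be the candidate minimising $\sqrt{E_j}+2\sqrt{b_j}$, which exists because $b_j\to\infty$. Then $R(\tilde f)^{1/2}\le R(\hat f_j)^{1/2}+4\sqrt{b_j}$ for all $j$. Given $h$, take the least $j\ge1$ with $K(h)\le K_j$, so that $K_j\le2K(h)$. Combine the two bounds and square. \qed

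\subsection{Proof of Proposition~\ref{p:cube}}\label{app:cube}

Fix $p\le1/k$ and $\theta\in(0,1]$. For $\eta\in\{\pm1\}^k$, let $\mu_\eta$ give mass $p$ to each $x_i$, $i\ge1$, and the rest to $(x_0,s_0)$. The label at $x_i$ is $s_i+g_i$ with probability $(1+\theta\eta_i)/2$, and $s_i$ otherwise. The conditional median is realised in $\cH$, so $R^*=p(1-\theta)\sum_ig_i/2$.

For any prediction at $x_i$, its contributions to the excess risk under $\eta_i=1$ and $\eta_i=-1$ are non-negative and sum to at least $p\theta g_i$. Let $\tau$ bound the total variation distance between the laws of the sample under two neighbouring $\eta$. Averaged over $\eta$, the expected excess risk of any rule is then at least
\begin{equation}\label{eq:assouad}
\frac{p\theta(1-\tau)}2\sum_ig_i.
\end{equation}
With $\theta=1$ and $p=1/(2m)$, we have $R^*=0$ and may take $\tau=mp=1/2$. This proves the first claim.

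For the second, take $p=\min(1,\rho/g)/k$, so that $R^*\le\rho$. The claimed bound equals $kg\sqrt{p/m}/16$. If $mp<1$, it follows from the first claim. Otherwise take $\theta=1/(4\sqrt{mp})$. Neighbouring laws have divergence $mp\theta\log\frac{1+\theta}{1-\theta}\le4mp\theta^2=1/4$. Pinsker's inequality allows $\tau=1/2$, and \eqref{eq:assouad} gives the bound.

Finally, let $k+1$ points be $g$-shattered. For every linear form, the witness $h_\eta$ whose signs match its coefficients attains at least the maximum of the form on $\prod_i[s_i,s_i+g]$. By separation, the convex hull of the witnesses contains this cube. \qed

\subsection{Proof of Theorem~\ref{th:sandwich}}\label{app:sandwich}

The upper bound follows from Theorem~\ref{th:main}.

\paragraph{Lower bound.}
Assume that $\Gamma=\Gamma(\cH)$ is finite. Let $g=|h(x)-h'(x)|$. Use \eqref{eq:assouad} with $m=k=p=1$ and $\theta=\tau=1/2$, for which no point $x_0$ is needed. It gives $g/8\le\fM_1(g/4)\le\sqrt{g\Gamma}/2+\Gamma$. Hence $t_1\le32\Gamma$.

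Let $x_1,\dots,x_k$ be $t$-shattered and let $\eta$ be uniform. Draw $k$ examples with $X$ uniform on these points and $Y=h_\eta(X)+\xi$, where $\xi$ is independent centred Laplace noise with $\E|\xi|=t$. For each $\eta$ we have $R^*=t$. Write $\cS_j$ for the first $j$ examples.

Guess $\eta_i$ by comparing the first label seen at $x_i$ with $s_i+t/2$, and guess $1$ if there is none. The error probability is at most $\frac12e^{-1}+\frac12e^{-1/2}(1-e^{-1})<0.38$. The $\eta_i$ are independent, so the inequalities of Fano and Pinsker bound the mutual information:
\[
I(\eta;\cS_k)\ge\sum_iI(\eta_i;\cS_k)\ge2k(0.12)^2\ge k/40.
\]
A variable $U$ has differential entropy at most $\log(2e\E|U|)$, with equality for $\xi$. By the chain rule, for any rules $\hat f_j$ based on $\cS_j$,
\[
I(\eta;\cS_k)=\sum_{j=0}^{k-1}I(\eta;Y_{j+1}\mid X_{j+1},\cS_j)\le\sum_{j=0}^{k-1}\log\frac{\E|Y_{j+1}-\hat f_j(X_{j+1})|}t.
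\]
Put $u=\Gamma/t$. For $j=0$, any fixed element of $\cH$ makes the term at most $\log(1+32u)\le6\sqrt u$. For $j\ge1$, the infimum of the term over rules is at most
\[
\log\Big(1+\frac{\fM_j(t)}t\Big)\le\log\Big(1+\sqrt{\frac uj}+\frac uj\Big)\le2\sqrt{\frac uj}.
\]
Thus $k/40\le10\sqrt{uk}$, that is, $kt\lesssim\Gamma$.

\paragraph{The two examples.}
Given $(t_k)$, consider the functions on $\{0,1,2,\dots\}$ with $h(0)=0$ and $0\le h(k)\le t_k$. This class has the prescribed sequence. Proposition~\ref{p:cube} with $k=m$ gives $\Gamma\ge m\fM_m(0)\ge D_m/8$ for all $m$.

Now consider the non-decreasing functions $[0,1]\to[0,1]$. If $x_1<\dots<x_k$ are $t$-shattered, then $s_1\ge0$, $s_{i+1}\ge s_i+t$ and $s_k+t\le1$. The levels $s_i=(i-1)/k$ work for $t=1/k$, so $t_k=1/k$. For $I_i=[a_i,b_i]$,
\[
\psi_{I_i}(h(x_i))=\psi_{I_i}(0)+\int_0^1\mathbf 1\{a_i\le s<b_i\}\,\mathbf 1\{h(x_i)>s\}\,ds.
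\]
Let $n(s)$ count the indices with $a_i\le s<b_i$. At level $s$, the sum against the $\sigma_i$ is a tail sum of $n(s)$ signs, ordered by $x_i$. Doob's inequality bounds its expected maximum by $2\sqrt{n(s)}$. Since $\int_0^1n(s)\,ds\le T$, we get $W_m(T)\le2\sqrt T\le\epsilon T+1/\epsilon$. Optimising $\epsilon\in(0,1/16]$ in Theorem~\ref{th:loo} gives $\Gamma\lesssim1$, and the lower bound gives $\Gamma\gtrsim t_1=1$. \qed

\end{document}
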